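\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{Preimages of Relaxed One-Sided Lipschitz Mappings Can Have
Boundaries of Exponentially Small Codimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eberhard, Mordukhovich and Rieger represented the preimages of an upper
semicontinuous relaxed one-sided Lipschitz mapping with negative constant as
intersections of explicit sets, one for each base point in $\R^d$. We show that
finitely many base points can give a very poor approximation in volume. For every
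$\alpha\in(0,1)$ and all sufficiently large $d$ we construct an $\alpha$-H\"older
mapping of this kind with a preimage whose boundary has Hausdorff dimension at least
$d-\sigma$, where $\sigma=e^{-cd}$ and $c=c(\alpha)>0$. Any $N$ base points leave an
excess volume of order at least $N^{-\sigma}$, and so does any other guaranteed
enclosure computed from $N$ values of the mapping. This is sharp in two respects.
For Lipschitz mappings the boundary has dimension at most $d-1$, and the excess
volume $O(N^{-1/(2d)})$ can be achieved. For mappings that also satisfy the reverse
one-sided estimate and have images of pinched curvature, with a sufficiently large
bound independent of $d$, the worst codimension and the worst convergence exponent
are both $e^{-\Theta(d)}$.
\end{abstract}

\noindent\textbf{Keywords:} Relaxed one-sided Lipschitz property, preimages,
Hausdorff dimension, lower complexity bounds, concentration of measure\\
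\noindent\textbf{MSC codes:} 49J53, 47H04, 28A78

\section{Introduction}

The {\em relaxed one-sided Lipschitz property}, which goes back to Donchev
\cite{Donchev}, is a basic stability condition for differential inclusions and their
discretizations. Implicit schemes for such inclusions lead to the problem of
computing the {\em entire} solution set of $\bar y\in F(x)$, where $F$ has this
property with a {\em negative} constant; see \cite{BR10}. Localized solvability
results for this problem are obtained in \cite{BR10,BR14} and carried over to Hilbert
spaces in \cite{RW}, where $F^{-1}$ is also shown to be Lipschitz continuous. An
example in \cite{Rieger} shows that the solution set need not be convex.

Eberhard, Mordukhovich and Rieger \cite{EMR} described the whole preimage
$F^{-1}(\bar y)$ as an intersection of explicit sets $G_F(x,\bar y)$ over all base
points $x\in\R^d$. They asked which base points are really needed, and they noted how
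little is known about the regularity of preimages. Each finite part of their
intersection is a guaranteed enclosure of the preimage. It is therefore natural to
ask how small its excess volume can be made with $N$ base points.

We are not aware of a published lower bound for this quantity, or of a published
example of a preimage with fractal boundary. The present paper provides both in high
dimensions. For any H\"older exponent $\alpha<1$ and all large $d$, we construct a
mapping for which the boundary of $F^{-1}(0)$ has {\em exponentially small
codimension}, at most $e^{-cd}$. For this mapping an excess volume $\epsilon$ requires
at least $(c_F/\epsilon)^{\exp(cd)}$ base points, where $c_F>0$, and no other formula
based on values of $F$ does better. For Lipschitz mappings, in contrast,
$O(\epsilon^{-2d})$ points suffice. We also prove that the exponential order is
correct in a class of mappings with smooth and strongly convex images, which contains
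our example for $\alpha=2/3$.

The construction adds small waves on a sequence of scales. They are transported by
means of a partition of unity in velocity space, a device borrowed from the work of
De Lellis and Sz\'ekelyhidi \cite{DS} on the Euler equations. We average the waves
over many coordinates. By concentration of measure, the average is close to zero at
all but an exponentially small fraction of the points, although it increases at a
definite rate along a suitable direction field. The upper bounds use a volume
iteration of the kind familiar from porosity estimates, see \cite{KR}, and an
elementary version of the gain of $2/3$ of a derivative in kinetic equations, see
Bouchut \cite{Bouchut}.

Section~\ref{prel} fixes the notation and recalls the preimage formula.
Section~\ref{multi} contains the multiscale construction, which is turned into a
set-valued mapping and into the lower bounds in Section~\ref{lower}. The upper bounds
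are derived in Section~\ref{upper}, and Section~\ref{conc} lists what is left open.

\section{Preliminaries}\label{prel}

Let $d\ge2$. We use the Euclidean norm $\|\cdot\|$, closed balls $B(x,r)$, Lebesgue
measure $\vol$ and Hausdorff dimension $\dim_H$. Derivatives are measured in operator
norms. The family $\mc{CC}(\R^d)$ of nonempty convex compact subsets of $\R^d$ carries
the Hausdorff metric. A mapping is called {\em $\alpha$-H\"older} if it is H\"older
continuous with exponent $\alpha$ on bounded sets. The letter $C$ stands for absolute
constants, $C(\dots)$ for constants depending only on the listed quantities, and
$c_F,C_F$ for positive constants that may depend on $F$ and $d$.

\begin{definition}[relaxed one-sided Lipschitz property]
A mapping $F:\R^d\to\mc{CC}(\R^d)$ is {\sc $\ell$-relaxed one-sided Lipschitz}, or
$\ell$-ROSL, if to all $x,x'\in\R^d$ and $y\in F(x)$ there corresponds $y'\in F(x')$
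with $\langle y'-y,x'-x\rangle\le\ell\|x'-x\|^2$.
\end{definition}

We work with the negative support function and the {\em signed residual}
\[p_F(x,v)=-\max_{y\in F(x)}\langle y,v\rangle,\qquad
\varrho_F(x)=\max_{\|v\|=1}p_F(x,v).\]
Any finite function that is concave and positively homogeneous in $v$ equals $p_F$ for
a unique $F$. The Hausdorff distance of $F(x)$ and $F(x')$ is
$\max_{\|v\|=1}|p_F(x,v)-p_F(x',v)|$, and $\dist(0,F(x))=\max\{\varrho_F(x),0\}$.
Directly from the definition, $F$ is $\ell$-ROSL if and only if
\begin{equation}\label{rosl}
p_F(x+\tau v,v)-p_F(x,v)\ge-\ell\tau\|v\|^2\quad\mbox{for all }x,v\in\R^d,\ \tau>0.
\end{equation}
After translating and scaling the images we may assume that $\bar y=0$ and $\ell=-1$.
The sets of \cite{EMR} then become
\begin{equation}\label{G}
G_F(x)=\bigcup_{y\in F(x)}B\big(x+\tfrac12y,\tfrac12\|y\|\big)
=\big\{z:\,p_F(x,z-x)\le-\|z-x\|^2\big\}.
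\end{equation}
The next statement combines \cite[Theorem~5]{EMR} and \cite[Theorem~1]{BR14}.

\begin{theorem}[preimage formula and residual estimate]\label{formula}
If $F:\R^d\to\mc{CC}(\R^d)$ is upper semicontinuous and $(-1)$-ROSL, then
$F^{-1}(0)=\bigcap_{x\in\R^d}G_F(x)$, and $\dist(z,F^{-1}(0))\le\dist(0,F(z))$ for
all $z\in\R^d$.
\end{theorem}

The least excess volume that the formula achieves with $N$ base points is
\[\err_N(F)=\inf_{1\le\#X\le N}\vol\Big(\bigcap_{x\in X}G_F(x)\setminus F^{-1}(0)\Big).\]
Matching upper and lower bounds will be obtained in the following class.

\begin{definition}[round mappings]\label{round}
Let $\Lambda\ge1$. A continuous $(-1)$-ROSL mapping $F$ is {\sc $\Lambda$-round} if
\begin{itemize}
\item[\rm(i)] $-F$ is $\Lambda$-ROSL, i.e., the left-hand side of \eqref{rosl} is at
most $\Lambda\tau\|v\|^2$;
\item[\rm(ii)] for each $x$, the function $p_F(x,\cdot)+\Lambda^{-1}\|\cdot\|$ is
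concave and the function $p_F(x,\cdot)+\Lambda\|\cdot\|$ is convex.
\end{itemize}
\end{definition}

Condition (ii) says that the radii of curvature of the images lie in
$[\Lambda^{-1},\Lambda]$.

We use three classical facts. First, the gradients of two Lipschitz functions agree
almost everywhere on the set where the functions agree. Second, the average of $\nu$
independent random variables with values in $[-1,1]$ deviates from its mean by more
than $a$ with probability at most $2e^{-\nu a^2/2}$; this is Hoeffding's inequality
\cite{Hoeffding}. Third, if the slices $\{x\in E:x_d=t\}$ of a set $E\subset\R^d$ have
positive $s$-dimensional Hausdorff measure for all $t$ in a nondegenerate interval,
then $\dim_HE\ge s+1$; see \cite[Theorem~7.7]{Mattila}.

\section{A multiscale function with a large zero set}\label{multi}

Let $d\ge3$, $n=d-1$ and $\nu=\lfloor n/2\rfloor$. We write
$x=(\xi,t)\in\R^n\times\R$, denote by $\nabla$ the gradient in $\xi$, and put
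$D_w=\partial_t+\langle w,\nabla\rangle$ for $w\in\R^n$. Our aim is a function $\phi$
that increases along a direction field $(u,1)$ and yet vanishes on a set of almost
full dimension.

Fix an even integer $m\ge2$. We choose, {\em in this order}, a large number $R$
depending on $m$, a small number $\eps>0$ depending on $m,R$, and a small number
$\theta>0$ depending on $m,R,\eps$, with $1/\theta$ an integer. Finitely many
conditions on them appear below, and {\em none of these involves $d$}. Constants
denoted by $C_*$ depend on $m,R,\eps,\theta$, and so ultimately on $m$ alone. The
scales are
\[T_k=\eps\theta^{mk},\qquad s_k=\eps^{-1}\theta^{mk},\qquad\delta_k=s_k\theta^k.\]

We begin with functions of $(z,t)\in\R^2$. Let $\zeta(r)=\max\{1-|r|,0\}$, and let
$\lambda_j=2\pi$ for even $j$ and $\lambda_j=4\pi$ for odd $j$. Set $U_{-1}=U_0=0$. For
$k\ge1$ and $j\in\mathbb Z$, suppressing $k$ in the first two symbols, define
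\begin{gather*}
a_j=\zeta(\theta^{-k}U_{k-2}-j),\qquad\psi_j=\lambda_j(z-j\theta^kt)/\delta_k,\\
f_k=\sum_ja_j\cos\psi_j,\qquad g_k=\sum_j\frac{a_j}{\lambda_j}\sin\psi_j,\qquad
U_k=U_{k-2}+16\theta^kf_k.
\end{gather*}
The sums are finite and all these functions are Lipschitz. Since $\sum_ja_j=1$, we
have $|f_k|,|g_k|\le1$. Put $\mc D_k=\partial_t+U_k\partial_z$.

\begin{lemma}[waves in one space variable]\label{waves}
For $k\ge1$ we have, almost everywhere,
\begin{align}
|\partial_zU_k|&\le4000/s_k,&|\mc D_kU_k|&\le4000\,\theta^k/s_k,\label{U}\\
|\partial_zf_k|&\le13/\delta_k,&|\mc D_kf_k|&\le215/s_k,\label{f}\\
|\partial_zg_k|&\le2/\delta_k,&|s_k\mc D_kg_k-16f_k^2|&\le1.\label{g}
\end{align}
For every $t$ and every $z$-interval of length $\delta_k$, the mean of $g_k$ has
modulus at most $C\theta^{2m}$, and the mean of $f_k^2$ is at least
$\frac14-C\theta^{2m}$.
\end{lemma}

\begin{proof}
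Suppose that \eqref{U} holds for $k-2$, which is trivial if $k\le2$. Then
\begin{equation}\label{amp}
\delta_k\sum_j|\partial_za_j|\le8000\,\theta^{2m},\qquad
s_k\sum_j|\mc D_{k-2}a_j|\le8000\,\theta^{2m-2},
\end{equation}
and both bounds are at most $\omega:=1/100$ for small $\theta$. Moreover,
\[s_k\mc D_{k-2}\psi_j=\lambda_j(\theta^{-k}U_{k-2}-j),\qquad
\sum_ja_j|\theta^{-k}U_{k-2}-j|\le\tfrac12.\]
Differentiating the sums therefore gives
\begin{align*}
\delta_k|\partial_zf_k|&\le4\pi+\omega,&s_k|\mc D_{k-2}f_k|&\le2\pi+\omega,\\
|\delta_k\partial_zg_k-f_k|&\le\omega,&s_k|\mc D_{k-2}g_k|&\le\tfrac12+\omega.
\end{align*}
Since $s_k\mc D_k=s_k\mc D_{k-2}+16f_k\delta_k\partial_z$, we obtain \eqref{f} and
\eqref{g}. We also obtain $s_k|\partial_zU_k|\le\omega+16\cdot13$ and
$s_k\theta^{-k}|\mc D_kU_k|\le17\omega+16\cdot215$, which closes the induction.

By continuity, the Lipschitz bound on $U_{k-2}(\cdot,t)$ holds for every $t$. Freezing
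the $a_j$ at one point of the given interval thus changes $f_k$ and $g_k$ by at most
$8000\,\theta^{2m}$, as in \eqref{amp}. At most two frozen coefficients are nonzero,
and they belong to different frequencies. Hence the frozen $g_k$ has mean zero, and
the frozen $f_k^2$ has mean $\frac12\sum_ja_j^2\ge\frac14$.
\end{proof}

Choose disjoint sets $I_0,I_1\subset\{1,\dots,n\}$ with $\nu$ elements each, and let
$I_k=I_{k\bmod2}$. For a function $f$ on $\R^2$ write
$f^{[i]}(x)=f(\sqrt\nu\,\xi_i,t)$. Set $u_0=0$ and $b_0(x)=t$. For $k\ge1$ let
$u_k:\R^d\to\R^n$ have the components $U_k^{[i]}/\sqrt\nu$ for $i\in I_k$,
$U_{k-1}^{[i]}/\sqrt\nu$ for $i\in I_{k-1}$, and zero otherwise. Define the averages
\[b_k=\frac{s_k}{\nu}\sum_{i\in I_k}g_k^{[i]},\qquad
H_k=\frac1\nu\sum_{i\in I_k}\big(f_k^{[i]}\big)^2\in[0,1].\]
We have $\|u_k-u_{k-1}\|\le16\theta^k$. If $(2R+16)\theta\le1/8$, the balls
$W_k(x)=B(u_k(x),\theta^k/8)$ consequently satisfy
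\begin{equation}\label{nest}
W_k(x)\subset B\big(u_k(x),2R\theta^k\big)\subset W_{k-1}(x).
\end{equation}
In particular, $u_k$ converges uniformly to a field $u$ with $\|u\|\le1/8$.

For $i\in I_k$ we have $D_{u_k}f^{[i]}=(\mc D_kf)^{[i]}$, and the same holds with
$\mc D_{k-1}$ for $i\in I_{k-1}$. Lemma~\ref{waves} and the identity
$D_w=D_{u_k}+\langle w-u_k,\nabla\rangle$ give, for almost every $x$, the
dimension-free estimates
\begin{align}
&\|\nabla b_k\|\le2s_k/\delta_k,\qquad\|\nabla H_k\|\le26/\delta_k,\label{grad}\\
&|D_wb_k-16H_k|\le\tfrac54,\qquad|D_wH_k|\le450/s_k&&\mbox{for }w\in W_k(x),\label{Db}\\
&\|D_wu_k\|\le C\big(\theta^k+\|w-u_k\|\big)/s_k&&\mbox{for }w\in\R^n.\label{Du}
\end{align}
It follows from \eqref{Du} that $u_k$ has Lipschitz constant at most $C/s_k$.

Next we patch the functions $b_k$ together. Let $[a]_r$ denote the point of $[-r,r]$
nearest to $a$. Set $\phi_0=b_0$ and $e_0=1$, and for $k\ge1$ define
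\begin{gather*}
r_k=\tfrac1{160}\max\Big\{0,\ \min\big\{e_{k-1},\ T_k-|b_{k-1}|,\ T_k(8H_k-1)\big\}\Big\},\\
\phi_k=\phi_{k-1}+[b_k-\phi_{k-1}]_{r_k},\qquad e_k=r_k-|b_k-\phi_{k-1}|.
\end{gather*}
These functions are Lipschitz. Since $|\phi_k-\phi_{k-1}|\le T_k$, the sequence
$\phi_k$ converges uniformly to a continuous function $\phi$.

\begin{lemma}[uniform rate of increase]\label{increase}
For $k\ge1$ we have $\phi_k=\phi_{k-1}$ wherever $|\phi_{k-1}|\ge T_k$. For $k\ge0$,
almost every $x$ and all $w\in W_k(x)$,
\begin{equation}\label{Dphi}
\tfrac12\le D_w\phi_k\le19,\qquad\|\nabla\phi_k\|\le80\,\theta^{-k}.
\end{equation}
\end{lemma}

\begin{proof}
If $k\ge1$ and $e_k>0$, then $\phi_k=b_k$ and $H_k>1/8$. By \eqref{Db} we have
$|D_wb_k|\le18$ for $w\in W_k$, and $D_wb_k\ge3/4$ where $H_k>1/8$. Recall also that
$\phi_0=b_0$ and $D_wb_0=1$. On the set $\{r_k>0\}$ we have $e_{k-1}>0$, and therefore
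\[\phi_{k-1}=b_{k-1},\quad|\phi_{k-1}|<T_k,\quad
D_wb_{k-1},\,D_wb_k\in[\tfrac34,18]\ \mbox{ a.e.\ for }w\in W_k.\]
This proves the first assertion.

We prove the first part of \eqref{Dphi} together with $|D_we_k|\le40$ by induction.
The case $k=0$ is clear. Let $w\in W_k\subset W_{k-1}$. The three entries of the
minimum have $D_w$-derivatives bounded by $40$, $18$ and $3600\eps^2\le40$, so that
$|D_wr_k|\le1/4$. On $\{r_k=0\}$ we have $\phi_k=\phi_{k-1}$. On $\{r_k>0\}$ the
function $\phi_k$ equals $b_k$ or $b_{k-1}\pm r_k$. In every case
$D_w\phi_k\in[\frac12,19]$ almost everywhere. Furthermore,
$|D_we_k|\le\frac14+18+19\le40$. The gradient bound follows by comparing two opposite
points $w$ of the ball $W_k$.
\end{proof}

The size of the dimension enters only in the next lemma. Put
\begin{equation}\label{q}
\eta=\tfrac1{1280},\qquad a=\tfrac13\eta\eps^2\theta^m,\qquad q=4e^{-\nu a^2/2},
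\end{equation}
and assume from now on that $d$ is so large that $q\le1/2$. Consider the box
$\Gamma=[0,\delta_1/\sqrt\nu]^n\times[0,\eta T_1]$. For small $\theta$ its points
satisfy $\|\xi\|\le2\delta_1\le\theta$ and $\|x\|\le1/2$.

\begin{lemma}[size of the zero set]\label{zero}
The sets $E=\{x\in\Gamma:\phi(x)=0\}$ and $A_k=\{x\in\Gamma:|\phi_k(x)|\le T_{k+1}\}$,
$k\ge1$, satisfy
\[\dim_HE\ge d-q,\qquad\vol A_k\ge\theta^{qk}\vol\Gamma.\]
\end{lemma}

\begin{proof}
Suppose that a point of $\Gamma$ satisfies
\begin{equation}\label{good}
|b_j|\le\eta T_{j+1}=3as_j\quad\mbox{and}\quad H_j\ge\tfrac3{16}
\end{equation}
for $j=1,\dots,k$. We claim that $\phi_j=b_j$ and $e_j\ge T_{j+1}$ there for
$0\le j\le k$. This holds for $j=0$, and also $|b_0|\le\eta T_1$. If it holds for
$j-1$, then $r_j\ge T_j/320$ and $|b_j-\phi_{j-1}|\le2\eta T_j=T_j/640$. Hence
$\phi_j=b_j$ and $e_j\ge T_j/640\ge T_{j+1}$. In particular, the point lies in $A_k$.

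Fix $t\in[0,\eta T_1]$. A {\em $j$-cube} is a closed cell of the grid
$(\delta_j/\sqrt\nu)\mathbb Z^n$. It has diameter at most $2\delta_j$ and consists of
$\theta^{-(m+1)n}$ cubes of the next generation. Let $\xi$ be uniformly distributed
in a $j$-cube. Then $b_j/s_j$ and $H_j$ are averages of $\nu$ independent variables
with values in $[-1,1]$. For small $\theta$ the error $C\theta^{2m}$ in
Lemma~\ref{waves} is at most $a$. By Hoeffding's inequality, the event
\[|b_j|/s_j\le2a,\qquad H_j\ge\tfrac14-2a\]
has probability at least $1-q$. By \eqref{grad}, the oscillations of $b_j/s_j$ and
$H_j$ on a $(j+1)$-cube are at most $52\,\theta^{m+1}$, which is at most $a$ for small
$\theta$. Thus \eqref{good} holds throughout every $(j+1)$-cube that meets the event.
We retain these cubes. They form a fraction of at least $1-q\ge\theta^q$ of the
children of the given $j$-cube.

Start from the $1$-cube $[0,\delta_1/\sqrt\nu]^n$ and apply this selection for
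$j=1,\dots,k$. The remaining cubes lie in the $t$-slice of $A_k$, so Fubini's theorem
yields the volume estimate. The limit set lies in the $t$-slice of $E$. Distribute a
unit mass on it by dividing the mass of each retained cube equally among its retained
children. A $(k+1)$-cube receives at most
\[\theta^{(m+1)nk-qk}\le(\delta_{k+1}/\delta_1)^{n-q}.\]
By the mass distribution principle, the slice has positive $(n-q)$-dimensional
Hausdorff measure. As $t$ was arbitrary, $\dim_HE\ge d-q$.
\end{proof}

\section{Lower bounds for the preimage formula}\label{lower}

We now realize $E$ as part of the boundary of a preimage. This takes three lemmas.
The first one extends $\phi$ to a function of position and direction that is concave
in the direction and increases along {\em every} line with direction $(w,1)$.

\begin{lemma}[concave extension to all directions]\label{extension}
There is a continuous function $P:\R^d\times\R^n\to\R$ with the following properties.
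\begin{itemize}
\item[\rm(a)] $P(x,\cdot)$ is concave and equals $t-\|w\|^m$ for $\|w\|\ge1/8$. If
$m=2$, its distributional Hessian lies between $-3I$ and $-I$.
\item[\rm(b)] $\max_wP(x,w)=P(x,u(x))=\phi(x)$, and
$|P(x,u_k(x))-\phi_k(x)|\le T_k/64$.
\item[\rm(c)] $\frac38\tau\le P(x+\tau(w,1),w)-P(x,w)\le C_*\tau$ for $\tau>0$.
\item[\rm(d)] $|P(x,w)-P(x',w)|\le C_*\|x-x'\|^{m/(m+1)}$ for $\|x-x'\|\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\chi:\R^n\to[0,1]$ be smooth and radial, with a profile independent of $n$, such
that $\chi(y)=1$ for $\|y\|\le1$ and $\chi(y)=0$ for $\|y\|\ge3/2$. Put
$M=20\cdot8^m$, $\kappa_0=1$ and, for $k\ge1$,
\[\kappa_k=1-M\theta^{-mk}[\phi_{k-1}]_{T_k},\qquad
\chi_k=\chi\Big(\frac{w-u_k}{R\theta^k}\Big).\]
We require $\eps\le1/(MR)$, so that $|\kappa_k-1|\le1/R$. Define
\[Z_k=\phi_k-\kappa_k\|w-u_k\|^m,\qquad P_0=Z_0,\qquad
P_k=P_{k-1}+\chi_k(Z_k-Z_{k-1}).\]
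Induction and \eqref{nest} show that
\begin{equation}\label{glue}
P_k=\chi_kZ_k+(1-\chi_k)Z_{k-1}\quad\mbox{if }\|w-u_k\|\le2R\theta^k.
\end{equation}
Outside this region, and near its boundary, we have $P_k=P_{k-1}$. It thus suffices
to check concavity and the bounds on $D_wP_k$ in the region \eqref{glue}.

{\em Concavity.} Fix $x$ and write $w=u_k+R\theta^ky$ with $\|y\|\le2$. Then
\[\frac{Z_k-\phi_k}{(R\theta^k)^m}=-\kappa_k\|y\|^m,\qquad
\frac{Z_{k-1}-\phi_k}{(R\theta^k)^m}=\beta_0-\kappa_{k-1}\|y+y_0\|^m,\]
where $|\beta_0|\le1/R$ and $\|y_0\|\le16/R$. Both functions are within $C(m)/R$ of
the polynomial $-\|y\|^m$ in $C^2(B(0,2))$. By \eqref{glue}, so is
$(R\theta^k)^{-m}(P_k-\phi_k)$. We choose $R$ so that the latter error is at most $1$.
The Hessian of $\|y\|^m$ is at least $2I$ for $\|y\|\ge1$, and $P_k=Z_k$ for
$\|y\|\le1$. Hence the smooth function $P_k(x,\cdot)$ is concave, and for $m=2$ its
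Hessian lies between $-3I$ and $-I$. Its local maximum $\phi_k$ at $w=u_k$ is
therefore global.

{\em Increase along lines.} Let $\beta=\theta^{-k}\|w-u_k\|\le2R$. By \eqref{Du} and
$\theta^{mk}/s_k=\eps$, we have almost everywhere
\[|D_wZ_k-J|\le C(m,R)\eps,\quad\mbox{where }
J=D_w\phi_k+M\beta^mD_w[\phi_{k-1}]_{T_k}.\]
Note that $w\in W_{k-1}$, so that $D_w\phi_{k-1}\in[\frac12,19]$. Where
$|\phi_{k-1}|\ge T_k$, Lemma~\ref{increase} gives $J=D_w\phi_{k-1}\ge\frac12$ almost
everywhere. Elsewhere $J\ge D_w\phi_k+\frac12M\beta^m$. This is at least $\frac12$ if
$\beta\le1/8$, by \eqref{Dphi}. If $\beta>1/8$, it is at least
$\frac12-80\beta+\frac12M\beta^m\ge\frac12$, by the choice of $M$. In all cases
$J\le C(m,R)$.

The same bounds hold for $D_wZ_{k-1}$, because $w\in W_{k-1}$ and $D_wZ_0=1$. We also
have $|Z_k-Z_{k-1}|\le C(m,R)\theta^{mk}$ and $|D_w\chi_k|\le C/s_k$, so the product of
these two quantities is at most $C(m,R)\eps$. Differentiating \eqref{glue} and taking
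$\eps$ small, we arrive at
\[\tfrac38\le D_wP_k\le C(m,R)\]
for each $w$ and almost every $x$. Since $P_k(\cdot,w)$ is locally Lipschitz, (c)
follows for $P_k$, first on almost every line and then on every line by continuity.

{\em Passage to the limit.} We have $|P_k-P_{k-1}|\le C(m,R)\theta^{mk}$. Thus $P_k$
converges uniformly to a function $P$, and $|P-P_k|\le T_k/64$ for small $\theta$.
This gives (a), (b) and (c). For $j\in\{k-1,k\}$, the Lipschitz constants of $\phi_j$,
$u_j$ and $\kappa_j$ are at most $C_*\theta^{-k}$, $C_*\theta^{-mk}$ and
$C_*\theta^{-(m+1)k}$, respectively. By the product rule, $P_k-P_{k-1}$ has Lipschitz
constant at most $C_*\theta^{-k}$ in $x$. Now (d) follows from
$\sum_k\min\{\theta^{mk},\theta^{-k}r\}\le C_*r^{m/(m+1)}$.
\end{proof}

\begin{lemma}[construction of the mapping]\label{mapping}
There is an $\frac m{m+1}$-H\"older mapping $F:\R^d\to\mc{CC}(\R^d)$ whose smallest
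relaxed one-sided Lipschitz constant is $-1$, which satisfies \eqref{rosl} with
$\ell=-2$ on all segments in $B(0,2)$, and for which
\begin{equation}\label{agree}
p_F(x,(w,1))=16P(x,w)\quad\mbox{whenever }x\in\Gamma,\ \|w\|\le\tfrac14.
\end{equation}
If $m=2$, then $F$ is $\Lambda_0$-round with an absolute constant $\Lambda_0$.
\end{lemma}

\begin{proof}
The function $v_1^m/v_2^{m-1}$ on the sector $|v_1|\le v_2$ is the support function
of a planar convex arc that is symmetric about the vertical axis. Close this arc by
the circular arc tangent to it at both ends, and let $h_0$ be the support function of
the resulting convex body. For $v=(v',v_d)\in\R^n\times\R$ put
$h(v)=h_0(\|v'\|,v_d)$. This function is convex, because $h_0$ is convex and even in
its first variable. If $m=2$, the planar body has radii of curvature in $[2,6]$, and
for the same reason $h-2\|\cdot\|$ and $6\|\cdot\|-h$ are convex.

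Let $\pi_r$ denote the metric projection onto $B(0,r)$ in the relevant space. Set
\begin{gather*}
Q(x,w)=P(x,w)-t+\|w\|^m-\chi(4w)\langle\pi_\theta(\xi),w\rangle,\\
p(x,v)=\langle x,v\rangle-h(v)+v_d\,Q(x,v'/v_d),
\end{gather*}
where the last term is read as zero if $v_d\le0$. Since $Q=0$ for $\|w\|\ge1/2$, we
have $p(x,v)=\langle x,v\rangle-h(v)$ outside the cone $\|v'\|\le v_d/2$. For
$\|w\|<1$,
\begin{equation}\label{chart}
p(x,(w,1))=P(x,w)+\big\langle\xi-\chi(4w)\pi_\theta(\xi),w\big\rangle.
\end{equation}
The last term is linear in $w$ for $\|w\|\le1/4$, and its Hessian is bounded by
$C\theta$ everywhere. For $\|w\|>1/8$ the Hessian of $P$ is at most $-m8^{2-m}I$.
Hence \eqref{chart} is concave in $w$ for small $\theta$, and by homogeneity
$p(x,\cdot)$ is concave on the cone $\|v'\|<v_d$. Being continuous and locally concave
away from the origin, $p(x,\cdot)$ is concave. Thus $p=p_{F_1}$ for some mapping
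$F_1$, which is $\frac m{m+1}$-H\"older by (d).

Property (c) and the nonexpansiveness of $\pi_\theta$ give
\[\big(\tfrac38-1-\tfrac14\big)\tau\le Q(x+\tau(w,1),w)-Q(x,w)\le C_*\tau,\]
and consequently
\begin{equation}\label{twosided}
\tfrac18\tau\|v\|^2\le p(x+\tau v,v)-p(x,v)\le C_*\tau\|v\|^2.
\end{equation}
For $\mu\in[0,15]$ consider
\[F(x)=16F_1(x)+\mu\big(x-\pi_2(x)\big).\]
Its smallest relaxed one-sided Lipschitz constant depends continuously on $\mu$,
because $x-\pi_2(x)$ is nonexpansive. It is at most $-2$ for $\mu=0$. It is at least
$-1$ for $\mu=15$, as we see by taking $x=2v$ in \eqref{rosl}, with $\|v\|=1$ and
$v_d=0$. Fix $\mu$ for which it equals $-1$. On $B(0,2)$ we have $F=16F_1$. Hence
\eqref{twosided} gives the assertion about segments, and \eqref{chart} gives
\eqref{agree}.

Finally, let $m=2$. On $\|w\|<1$ the Hessian of \eqref{chart} lies between $-4I$ and
$-I/2$, while that of $(1+\|w\|^2)^{1/2}$ lies between $I/3$ and $I$. Together with
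the properties of $h$, this shows as above that $p(x,\cdot)+\frac12\|\cdot\|$ is
concave and $p(x,\cdot)+12\|\cdot\|$ is convex. In view of \eqref{twosided} and
$\mu\le15$, the mapping $F$ is round with a constant independent of $d$.
\end{proof}

\begin{lemma}[boundary points and points with small residual]\label{layer}
The mapping of Lemma~\ref{mapping} satisfies $E\subset\partial F^{-1}(0)$, and the sets
\[L_s=\big\{z\in B(0,1):\,0<\dist(0,F(z))\le s\big\}\]
satisfy $\vol L_s\ge c_Fs^q$ for $0<s\le1$.
\end{lemma}

\begin{proof}
Let $x\in\Gamma$. By \eqref{agree} and (b), the concave function
$v\mapsto p_F(x,v)-16\phi(x)v_d$ has the local maximum zero at $v=(u(x),1)$. It is
therefore nonpositive everywhere, which means that
\begin{equation}\label{point}
\big(0,-16\phi(x)\big)\in F(x).
\end{equation}
If $x\in E$, then $0\in F(x)$ and $p_F(x,v)=0$ for $v=(u(x),1)$. By \eqref{rosl} we
get $0\notin F(x+\tau v)$ for all $\tau>0$, and so $x\in\partial F^{-1}(0)$.

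Now let $x\in A_k$, $v=(u_k(x),1)$ and $x'=x+T_kv\in B(0,1)$. By (b),
\[p_F(x,v)\ge-16\big(T_{k+1}+T_k/64\big)\ge-T_k/2.\]
Hence $p_F(x',v)>0$ by \eqref{rosl}, and $0\notin F(x')$. On the other hand,
$|\phi(x)|\le3T_{k+1}$. Thus \eqref{point} and H\"older continuity give
$\dist(0,F(x'))\le C_FT_k^{2/3}\le C_F\theta^k$.

For fixed $t$, the map $\xi\mapsto T_ku_k(\xi,t)$ has Lipschitz constant at most
$CT_k/s_k=C\eps^2\le1/2$. So $x\mapsto x'$ reduces distances within a slice by a factor
of at most two, and it shifts $t$ by the constant $T_k$. By Lemma~\ref{zero}, the image
of $A_k$ has volume at least $2^{-n}\theta^{qk}\vol\Gamma$. It remains to take the
smallest $k\ge1$ with $C_F\theta^k\le s$.
\end{proof}

These lemmas lead to the main result of the paper.

\begin{theorem}[large boundaries and slow convergence]\label{main}
For every $\alpha\in(0,1)$ there are $c>0$ and $d_0$ with the following property. For
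each $d\ge d_0$ and $\sigma=e^{-cd}$, there are an $\alpha$-H\"older mapping
$F:\R^d\to\mc{CC}(\R^d)$ with smallest relaxed one-sided Lipschitz constant $-1$ and a
number $c_F>0$ such that:
\begin{itemize}
\item[\rm(i)] $\dim_H\partial F^{-1}(0)\ge d-\sigma$.
\item[\rm(ii)] For every set $X$ of $N\ge1$ points there is a Borel set $Y$, disjoint
from $F^{-1}(0)$, with $\vol Y\ge c_FN^{-\sigma}$, such that each $z\in Y$ lies in
$\widetilde F^{-1}(0)$ for some $\alpha$-H\"older $(-1)$-ROSL mapping $\widetilde F$
that agrees with $F$ on $X$.
\item[\rm(iii)] $\err_N(F)\ge c_FN^{-\sigma}$ for all $N\ge1$.
\end{itemize}
If $\alpha\le2/3$, then $F$ can be chosen $\Lambda_0$-round, where $\Lambda_0$ is an
absolute constant.
\end{theorem}

\begin{proof}
Take the smallest even $m\ge2$ with $m/(m+1)\ge\alpha$. The number $a$ in \eqref{q}
depends only on $m$. With $c=a^2/8$ we have $q\le e^{-cd}\le1/2$ for all large $d$. Let
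$F$ be the mapping of Lemma~\ref{mapping}. Then (i) follows from Lemmas~\ref{zero}
and~\ref{layer}.

For (ii), let $Y=\{z\in L_s:\dist(z,X)\ge s\}$ with $s=c'N^{-1/(d-q)}$. If
$c'\in(0,1]$ is small enough, depending only on $F$, then
\[\vol Y\ge c_Fs^q-Ns^d\vol B(0,1)\ge\tfrac12c_Fs^q.\]
This is the required bound, since $q/(d-q)\le\sigma$. Given $z\in Y$, pick
$y\in F(z)$ with $\|y\|\le s$ and put
\[\widetilde F(x)=F(x)-\zeta\big(\|x-z\|/s\big)\,y.\]
Then $0\in\widetilde F(z)$, and $\widetilde F=F$ on $X$. The perturbation is
$1$-Lipschitz and vanishes outside $B(0,2)$, and within that ball $F$ satisfies
\eqref{rosl} with $\ell=-2$. Splitting an arbitrary segment at the boundary of the
ball, we see that $\widetilde F$ satisfies \eqref{rosl} with $\ell=-1$.

Theorem~\ref{formula} now gives $z\in G_{\widetilde F}(x)=G_F(x)$ for all $x\in X$.
Hence $Y\subset\bigcap_{x\in X}G_F(x)$, which proves (iii).
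\end{proof}

Assertion (ii) shows that a better formula cannot remove the slow convergence.
Consider any deterministic method that evaluates the mapping at $N$ points, possibly
chosen adaptively, and returns an enclosure of the preimage that is valid for all
$\alpha$-H\"older $(-1)$-ROSL mappings. It cannot distinguish $F$ from any of the
mappings $\widetilde F$, so its output for $F$ contains $Y$.

\section{Upper bounds for Lipschitz and round mappings}\label{upper}

In this section $d\ge2$ is arbitrary, and $F:\R^d\to\mc{CC}(\R^d)$ is any continuous
$(-1)$-ROSL mapping. We write $p=p_F$ and $\varrho=\varrho_F$. A {\em maximizer at $x$}
is a unit vector $u$ with $p(x,u)=\varrho(x)$. By \eqref{rosl} we have
$\varrho(x)\ge\|x\|-C_F$, and so
\[V(s)=\vol\{x:|\varrho(x)|\le s\}\]
is finite. The first lemma reduces both upper bounds to the decay of $V$.

\begin{lemma}[reduction to a volume estimate]\label{reduce}
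Let $F$ be $\alpha$-H\"older with $\alpha\in(0,1]$, and let $V(s)\le C_Fs^\gamma$ for
some $\gamma>0$ and all small $s$. Then
\[\dim_H\partial F^{-1}(0)\le d-\alpha\gamma,\qquad
\err_N(F)\le C_FN^{-\alpha\gamma/((1+\alpha)d)}.\]
\end{lemma}

\begin{proof}
The function $\varrho$ is $\alpha$-H\"older and vanishes on $\partial F^{-1}(0)$. The
$\delta$-neighborhood of this boundary thus has volume at most
$C_F\delta^{\alpha\gamma}$, which implies the first bound.

For small $\delta$, let $X$ consist of the points of $\delta\mathbb Z^d$ within
distance $1$ of the bounded set $G_F(0)$. Then $0\in X$ and $\#X\le C_F\delta^{-d}$.
Take $z\in\bigcap_{x\in X}G_F(x)$, a maximizer $u$ at $z$, and
$\tau=\delta^{1/(1+\alpha)}$. Let $x\in X$ be nearest to $z-\tau u$, and put
$v=(z-x)/\tau$. Then $\|v-u\|\le\sqrt d\,\delta/\tau$, and $p(x,v)\le0$ by \eqref{G}.
Therefore
\begin{equation}\label{grid}
\varrho(z)\le p(z,u)-p(x,v)\le C_F(\tau^\alpha+\delta/\tau)
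\le C_F\delta^{\alpha/(1+\alpha)}.
\end{equation}
The excess volume is thus at most $V(C_F\delta^{\alpha/(1+\alpha)})$, and the second
bound follows.
\end{proof}

Estimate \eqref{grid} does not use the assumption on $V$. With Theorem~\ref{formula}
it shows that, for every $\alpha$-H\"older $F$, a grid of $N$ base points gives the
error $O(N^{-\alpha/((1+\alpha)d)})$ in the {\em Hausdorff metric}. The exponentially
small exponent in Theorem~\ref{main} is therefore specific to volume.

\begin{lemma}[volume estimate for Lipschitz mappings]\label{lip}
If $F$ is Lipschitz continuous, then $V(s)\le C_Fs$ for $s\le1$.
\end{lemma}

\begin{proof}
Let $L$ be a Lipschitz constant. Cover the unit sphere by finitely many balls of
radius $1/(2L)$ with unit centers $v_j$. Let $S_j$ be the compact set of points with
$|\varrho|\le s$ that have a maximizer $u$ in the $j$th ball. For $x\in S_j$ and
$\tau>0$,
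\[\varrho(x+\tau v_j)\ge p(x+\tau u,u)-L\tau\|u-v_j\|\ge\varrho(x)+\tau/2.\]
Hence each line parallel to $v_j$ meets $S_j$ in a set of diameter at most $4s$, and
Fubini's theorem gives the claim.
\end{proof}

\begin{lemma}[H\"older continuity of round mappings]\label{holder}
Let $F$ be $\Lambda$-round and let $S\subset\R^d$ be bounded. Then there is $r>0$ such
that
\[|p(x+z,v)-p(x,v)|\le C\Lambda\|z\|^{2/3}\quad
\mbox{for }x\in S,\ \|z\|\le r,\ \|v\|=1.\]
\end{lemma}

\begin{proof}
For $0<\|z\|\le1$ write $z=\tau e$ with $\tau=\|e\|^2=\|z\|^{2/3}$. By
Definition~\ref{round}(ii), at every point $x'$ we have
\begin{equation}\label{second}
|p(x',v+e)+p(x',v-e)-2p(x',v)|\le\Lambda\big(\|v+e\|+\|v-e\|-2\big)\le\Lambda\tau.
\end{equation}
Let $\approx$ denote equality up to an error $C\Lambda\tau$. Using \eqref{rosl},
Definition~\ref{round}(i) and \eqref{second}, we get for either sign
\begin{align*}
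p(x\pm z,v+e)+p(x\mp z,v-e)&\approx p(x\mp\tau v,v+e)+p(x\mp\tau v,v-e)\\
&\approx2p(x\mp\tau v,v)\approx2p(x,v).
\end{align*}
Adding the two relations and applying \eqref{second} at $x\pm z$ gives
$p(x+z,v)+p(x-z,v)\approx2p(x,v)$ for all $x$. Thus $\Delta(z)=p(x+z,v)-p(x,v)$
satisfies $|\Delta(z)-\frac12\Delta(2z)|\le C\Lambda\|z\|^{2/3}$. Iterating until the
argument has norm in $(1,2]$, we obtain
\[|\Delta(z)|\le C\Lambda\|z\|^{2/3}+\|z\|\sup_{\|z'\|\le2}|\Delta(z')|.\]
The supremum is bounded uniformly in $x\in S$ and $v$, so the first term dominates for
small $z$.
\end{proof}

\begin{lemma}[volume estimate for round mappings]\label{roundvol}
If $F$ is $\Lambda$-round, then $V(s)\le C_Fs^\gamma$ for small $s$, with
$\gamma\ge e^{-C(\Lambda)d}$.
\end{lemma}

\begin{proof}
By Definition~\ref{round}(ii), $p(x,\cdot)$ is differentiable away from the origin. Its
gradient at a maximizer $u$ is $\varrho(x)u$. Comparing the two functions in that
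definition with their tangent planes at $u$, we find for unit vectors $v$ that
\begin{equation}\label{pinch}
-\frac\Lambda2\|u-v\|^2\le p(x,v)-\varrho(x)\langle u,v\rangle
\le-\frac1{2\Lambda}\|u-v\|^2.
\end{equation}
For small $s$ consider the compact set
\[\Sigma=\big\{(x,v):\,|\varrho(x)|\le s,\ \|v\|=1,\ p(x,v)\ge-\tfrac32s\big\}.\]
By \eqref{pinch}, its fiber over any $x$ with $|\varrho(x)|\le s$ contains a spherical
cap of chordal radius $(s/\Lambda)^{1/2}$.

Let $(x,v)\in\Sigma$ and $x'=x+3sv$. Put $\varrho'=\varrho(x')$, and let $u'$ be a
maximizer at $x'$. By \eqref{rosl} we have $\varrho'\ge p(x',v)>s$, so \eqref{pinch}
yields $\|u'-v\|^2\le2\Lambda\varrho'$. Lemma~\ref{holder} and
Definition~\ref{round}(i) now give
\[\varrho'\le p(x+3su',u')+C\Lambda\big(3s\|u'-v\|\big)^{2/3}
\le(1+3\Lambda)s+C(\Lambda)s^{2/3}(\varrho')^{1/3}.\]
Hence $\varrho'\le Ks$ with some $K=K(\Lambda)\ge2$.

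The map $(x,v)\mapsto(x+3sv,v)$ preserves the product of volume and surface measure.
It sends $\Sigma$ to a set that lies over $\{s<\varrho\le Ks\}$ and whose fibers are
contained in caps of radius $(2\Lambda Ks)^{1/2}$. The ratio of the areas of the two
kinds of caps tends to $(2\Lambda^2K)^{(d-1)/2}$ as $s\to0$. For small $s$ we thus have
\[V(s)\le(2\Lambda^2K)^d\big(V(Ks)-V(s)\big).\]
Iteration proves the claim with $\gamma=\log\big(1+(2\Lambda^2K)^{-d}\big)/\log K$.
\end{proof}

Applying Lemma~\ref{reduce} with $\alpha=1$ and with $\alpha=2/3$, we obtain the
counterpart of Theorem~\ref{main}.

\begin{theorem}[sharpness of the lower bounds]\label{sharp}
Let $d\ge2$, and let $F:\R^d\to\mc{CC}(\R^d)$ be $(-1)$-ROSL.
\begin{itemize}
\item[\rm(i)] If $F$ is Lipschitz continuous, then $\dim_H\partial F^{-1}(0)\le d-1$
and $\err_N(F)\le C_FN^{-1/(2d)}$.
\item[\rm(ii)] If $F$ is $\Lambda$-round, then $\dim_H\partial F^{-1}(0)\le d-\sigma'$
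and $\err_N(F)\le C_FN^{-\sigma'}$, where $\sigma'=e^{-C(\Lambda)d}$.
\end{itemize}
Consequently, Theorem~\ref{main} fails for Lipschitz mappings. For fixed
$\Lambda\ge\Lambda_0$, the infima of
\[d-\dim_H\partial F^{-1}(0)\qquad\mbox{and}\qquad
\liminf_{N\to\infty}\frac{-\log\err_N(F)}{\log N}\]
over all $\Lambda$-round mappings on $\R^d$ are both $e^{-\Theta(d)}$ as $d\to\infty$.
\end{theorem}

\section{Conclusions}\label{conc}

The preimage formula of \cite{EMR} is exact, but in high dimensions its finite parts
may converge in volume with an exponentially small exponent. Neither H\"older
continuity of any order below one nor smooth and strongly convex images prevent this,
whereas Lipschitz continuity does. Our constant $c$ is very small and $d_0$ is very
large, so Theorem~\ref{main} gives no information in low dimensions. The matching
upper bound is proved only for round mappings. We have not determined whether it
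holds for all upper semicontinuous relaxed one-sided Lipschitz mappings with negative
constants, or whether in some dimension the boundary of a preimage of such a mapping
can have positive volume.

\begin{thebibliography}{99}

\bibitem{BR10} W.-J. Beyn and J. Rieger, The implicit Euler scheme for one-sided
Lipschitz differential inclusions, {\em Discrete Contin. Dyn. Syst. Ser. B} 14
(2010), 409--428.

\bibitem{BR14} W.-J. Beyn and J. Rieger, A numerical method for the solution of
relaxed one-sided Lipschitz algebraic inclusions, arXiv:1308.3639.

\bibitem{Bouchut} F. Bouchut, Hypoelliptic regularity in kinetic equations,
{\em J. Math. Pures Appl.} 81 (2002), 1135--1159.

\bibitem{DS} C. De Lellis and L. Sz\'ekelyhidi Jr., Dissipative continuous Euler
flows, {\em Invent. Math.} 193 (2013), 377--407.

\bibitem{Donchev} T. Donchev, Qualitative properties of a class of differential
inclusions, {\em Glas. Mat. Ser. III} 31(51) (1996), 269--276.

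\bibitem{EMR} A. S. Eberhard, B. S. Mordukhovich and J. Rieger, Explicit formula for
preimages of relaxed one-sided Lipschitz mappings with negative Lipschitz constants,
arXiv:1902.01498.

\bibitem{Hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random
variables, {\em J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{KR} P. Koskela and S. Rohde, Hausdorff dimension and mean porosity,
{\em Math. Ann.} 309 (1997), 593--609.

\bibitem{Mattila} P. Mattila, {\em Geometry of Sets and Measures in Euclidean Spaces},
Cambridge University Press, 1995.

\bibitem{Rieger} J. Rieger, Semi-implicit Euler schemes for ordinary differential
inclusions, arXiv:1308.3641.

\bibitem{RW} J. Rieger and T. Weth, Localized solvability of relaxed one-sided
Lipschitz inclusions in Hilbert spaces, {\em SIAM J. Optim.} 26 (2016), 227--246.

\end{thebibliography}

\end{document}
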